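# Two-Node Inequalities Characterize Single-Bus Multistage Dispatch up to a Universal Ramping Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system operator must dispatch generators so that the load can be met on every branch of a scenario tree, without knowing which branch will occur. We show that this requirement is essentially pairwise when the generators share one load balance constraint and each has a single time-invariant ramping rate. If the loads at every two nodes satisfy explicit necessary inequalities, then the whole tree can be dispatched with all ramping rates multiplied by 14. Generation limits may vary arbitrarily across nodes, and both these limits and the load balance are met exactly. The factor does not depend on the numbers of generators, periods, or scenarios, and it is 10 in a standard unit commitment model. The dispatch is obtained one period at a time from a ladder of system-wide reserve requirements. We derive an aggregated formulation for co-optimizing energy and regulation reserve on a network, and a polynomial-size formulation for the feasibility of single-bus multistage robust unit commitment with polyhedral uncertainty, both accurate up to the factor 10. No bounded number of scenarios gives a factor below 3, and neither does any polynomial-time test for polyhedral uncertainty unless P = NP. With one transmission line, no bounded number of scenarios gives any constant factor.

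*Key words:* ancillary services; unit commitment; multistage optimization; cross-scenario inequalities; Lipschitz selection

## 1. Introduction

Uncertain renewable output makes the position of each generator as important as its capacity. A unit at its upper limit cannot follow a rise in net load, and a slow unit cannot be repositioned once the rise has begun. Operators have two ways to prepare. Reserve requirements are simple and can be cleared in a market, but it is unclear what they guarantee over many periods. A multistage model guarantees feasibility on every branch, but it needs a dispatch vector at each node of an exponentially large tree. This paper asks how much of that guarantee can be recovered from simple inequalities.

Polyhedral studies of unit commitment (UC) mostly concern one generator (Damcı-Kurt et al. 2016, Pan and Guan 2016, Guan et al. 2018). Huang et al. (2021) study a multistage model that co-optimizes energy and regulation reserve. For one generator, they bound the output difference between nodes on different scenarios by the distance between those nodes in the tree. For several generators, they combine ramping limits with the load balance along one scenario. Their inequalities are effective computationally, but no bound is given on how far such inequalities are from describing the coupled problem. We join these two ideas and prove such a bound.

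Several methods address nonanticipativity without enumerating the tree. Lorca et al. (2016) show that serving every scenario with foresight does not ensure a causal dispatch, and they propose affine policies. Li et al. (2018) use implicit decision rules, and Li et al. (2019) study the procurement cost of causality. Multi-duration ramping requirements appear in the flexibility envelopes of Nosair and Bouffard (2015) and the adequacy screening of Zhang et al. (2026a). Zhang et al. (2026b) show that enhanced ramp products can match look-ahead dispatch at a single step, but carry no such guarantee in rolling operation. To our knowledge, no earlier tractable condition is both necessary and sufficient up to a universal constant under arbitrary commitments.

Two results in analysis are the closest mathematical precedents. For constant generation limits, the K-divisibility theorem (Brudnyi and Krugljak 1991), with the constant $3+2\sqrt2$ of Cwikel et al. (1990), splits a function into pieces with prescribed moduli of continuity. Applied to dispatch, it enlarges capacities as well as ramping rates, and it does not cover limits that vary with the commitment. Fefferman and Shvartsman (2018) prove that a convex-valued map into $\mathbb R^m$ has a Lipschitz selection if every $2^m$ points do, with a loss that depends on $m$. In our setting, $m$ is the number of generators. We show that for hyperplane sections of boxes over a tree, two points and an absolute constant suffice once the boxes are tightened.

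Our contributions are as follows. Throughout, each generator has one ramping rate, used in both directions and in all periods.

1. For a single load balance, we prove that explicit two-node inequalities characterize multistage feasibility up to a ramping factor of 14. Every dispatch that meets our reserve ladder can be continued to the next period (Theorem 1).
2. We eliminate generator-level dispatch and reserve variables from the network model of Huang et al. (2021), keeping totals at each bus, at a ramping factor of 10 (Theorem 2).
3. For one bus and a polytope of load trajectories, we give a polynomial-time feasibility test and a polynomial-size UC formulation with these factors (Theorem 3). Affine policies can lose an unbounded factor.
4. We prove a lower bound of 3 for tests on boundedly many scenarios and, unless P = NP, for all polynomial-time tests (Theorem 4). We also show that tests on boundedly many scenarios fail with one transmission line (Theorem 5).

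Section 2 gives the model. Section 3 solves a single-period problem exactly, and Section 4 uses it to prove the main theorem. Section 5 adds commitment decisions, Section 6 gives the lower bounds, and Section 7 concludes. The longer proofs are in the appended Online Supplement.

## 2. Mathematical Formulation

Consider a finite scenario tree with node set $\mathcal V$, root $0$, and $T$ periods. Node $i$ lies in period $t(i)$, where $t(0)=1$, and has parent $i^-$ if $i\ne0$. Let $\operatorname{dist}(i,j)$ be the number of edges between $i$ and $j$. Let $\mathcal V_k(i)$ contain $i$ and its descendants within $k$ steps. A scenario is a path from the root to a leaf. We write $z^+=\max\{z,0\}$.

Generator $g\in\{1,\dots,G\}$ has ramping rate $V^g>0$ and finite limits $\underline c^g_i,\overline c^g_i$ at node $i$. These limits can encode a commitment, deratings, or an initial output. The load at node $i$ is $D_i$. For $K\ge1$, a *$K$-dispatch* is a vector $r$ satisfying

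$$\underline c^g_i\le r^g_i\le\overline c^g_i,\qquad\forall g,\ \forall i\in\mathcal V,\tag{1a}$$

$$\sum_g r^g_i=D_i,\qquad\forall i\in\mathcal V,\tag{1b}$$

$$|r^g_i-r^g_{i^-}|\le KV^g,\qquad\forall g,\ \forall i\ne0.\tag{1c}$$

Decisions are indexed by nodes and are therefore nonanticipative. A set of nodes is *servable* if some $r$ satisfies (1a), (1c) with $K=1$, and (1b) at the nodes of that set.

We tighten each generator's limits using its own ramping rate:

$$\underline r^g_i=\max_{j}\{\underline c^g_j-V^g\operatorname{dist}(i,j)\},\qquad
\overline r^g_i=\min_{j}\{\overline c^g_j+V^g\operatorname{dist}(i,j)\}.\tag{2}$$

Each tightened limit changes by at most $V^g$ along an edge. The *two-node system* is

$$\underline r^g_i\le\overline r^g_i,\qquad\forall g,\ \forall i,\tag{3a}$$

$$\sum_g\underline r^g_i\le D_i\le\sum_g\overline r^g_i,\qquad\forall i,\tag{3b}$$

$$D_i-D_j\le\sum_g\min\{V^g\operatorname{dist}(i,j),\ \overline r^g_i-\underline r^g_j\},\qquad\forall i,j.\tag{3c}$$

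**Proposition 1.** *If every set of at most two nodes is servable, then (3) holds. In particular, (3) holds whenever a 1-dispatch exists.*

*Proof.* Constraints (1a) and (1c) with $K=1$ give $\underline r^g_i\le r^g_i\le\overline r^g_i$ and $r^g_i-r^g_j\le V^g\operatorname{dist}(i,j)$. Sum over $g$ and use (1b) at $i$ and $j$. □

**Example 1.** Pairs of nodes on different scenarios are indispensable. Take two generators with range $[0,1]$ and rates $1$ and $\varepsilon<1/2$. The root has load 1, and its two children have loads 0 and 2. Each scenario is servable with the slow generator held constant. On the whole tree, that generator must produce 0 at one child and 1 at the other, which requires $K\ge1/(2\varepsilon)$. Inequality (3c) for the two children reads $2\le1+2\varepsilon$ and detects the conflict.

## 3. An Exact Description for a Single Period

We first study one period with many upward and downward reserve requirements. Although they compete for the same generators, every conflict among them involves at most one requirement in each direction.

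**Proposition 2.** *For each $g$, let $\underline x^g\le\overline x^g$, $p^g_0\le\dots\le p^g_n$, and $q^g_0\ge\dots\ge q^g_n$. There exists $x$ with $\underline x\le x\le\overline x$ and*

$$\sum_g(x^g-p^g_k)^+\le E_k,\qquad\sum_g(q^g_k-x^g)^+\le S_k,\qquad k=0,\dots,n,\tag{4}$$

*if and only if, for all $k,l\in\{0,\dots,n\}$,*

$$\sum_g(\underline x^g-p^g_k)^+\le E_k,\qquad\sum_g(q^g_l-\overline x^g)^+\le S_l,\tag{5a}$$

$$\sum_g\max\{0,\ q^g_l-p^g_k,\ \underline x^g-p^g_k,\ q^g_l-\overline x^g\}\le E_k+S_l.\tag{5b}$$

*Proof.* See Online Supplement EC.1. □

## 4. Multi-Period Reserve Requirements

### 4.1. The Reserve Ladder

Choose an applicable row of Table 1. Along each edge, $\underline r^g$ then changes by at most $\lambda V^g$ and $\overline r^g$ by at most $\mu V^g$.

**Table 1.** Parameters of the ladder

| Limits of each generator | $\lambda$ | $\mu$ | $a$ | $b$ | $K$ |
|---|---|---|---|---|---|
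| Arbitrary | 1 | 1 | $5$ | $5$ | $14$ |
| Lower limit constant on the tree | 0 | 1 | $7/2$ | $5$ | $10$ |
| Both limits constant on the tree | 0 | 0 | $1+\sqrt2$ | $1+\sqrt2$ | $3+2\sqrt2$ |

Put $\alpha=1+\lambda$, $\beta=1+\mu$, $\delta_1=a+\lambda$, $\delta_2=b+\mu$, and $\delta=\delta_1+\delta_2$. Each row satisfies

$$a>\alpha,\qquad b>\beta,\qquad K\ge\max\Big\{\delta_1+\frac{\delta\beta}{b-\beta},\ \delta_2+\frac{\delta\alpha}{a-\alpha}\Big\}.\tag{6}$$

The smallest downward and upward margins that can occur within $k$ periods of node $i$ are

$$E_i(k)=\min_{j\in\mathcal V_k(i)}\Big(D_j-\sum_g\underline r^g_j\Big),\qquad
S_i(k)=\min_{j\in\mathcal V_k(i)}\Big(\sum_g\overline r^g_j-D_j\Big).$$

The *ladder* $\mathcal R_i$ is the set of $r\in\mathbb R^G$ such that, for $k=0,\dots,T-t(i)$,

$$\sum_g(r^g-\underline r^g_i-akV^g)^+\le E_i(k),\qquad
\sum_g(\overline r^g_i-r^g-bkV^g)^+\le S_i(k).\tag{7}$$

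The two constraints with $k=0$ are equivalent to $\underline r_i\le r\le\overline r_i$ and $\sum_gr^g=D_i$. Indeed, their right-hand sides add up to the sum of the arguments of all the positive parts. Hence every argument is nonnegative and both constraints are tight.

The other constraints can then be written as reserve requirements:

$$\sum_g\min\{r^g-\underline r^g_i,\ akV^g\}\ge E_i(0)-E_i(k),$$

$$\sum_g\min\{\overline r^g_i-r^g,\ bkV^g\}\ge S_i(0)-S_i(k).$$

With constant limits, the right-hand sides are the largest possible fall and rise of the load within $k$ periods.

### 4.2. Recursive Feasibility

The two-node system enters the argument through the following bound.

**Proposition 3.** *If (3) holds, then for every node $i$ and all $k,l\ge0$, we have $E_i(k)\ge0$, $S_i(l)\ge0$, and*

$$\sum_g\big(\overline r^g_i-\underline r^g_i-(\alpha k+\beta l)V^g\big)^+\le E_i(k)+S_i(l).\tag{8}$$

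*Proof.* Nonnegativity follows from (3b). Let $j$ attain $E_i(k)$ and let $j'$ attain $S_i(l)$. Since $\operatorname{dist}(j',j)\le k+l$, inequality (3c) gives

$$E_i(k)+S_i(l)=\sum_g(\overline r^g_{j'}-\underline r^g_j)-(D_{j'}-D_j)\ge\sum_g\big(\overline r^g_{j'}-\underline r^g_j-(k+l)V^g\big)^+.$$

Now use $\overline r^g_{j'}\ge\overline r^g_i-\mu lV^g$ and $\underline r^g_j\le\underline r^g_i+\lambda kV^g$. □

As time advances, each requirement moves one period closer. The next inequality shows that the slack in (8) compensates for this. Its weight $\theta$ is the same for all generators, which is why the final constant does not depend on the fleet.

**Proposition 4.** *Let $k,l\ge0$, $A=(a-\alpha)k$, $B=(b-\beta)l$, and $\theta=\delta/(\delta+A+B)$. For all $f\ge-\lambda$ and $h\ge-\mu$,*

$$\begin{aligned}&\max\{0,\ f+h-ak-bl,\ f-K-ak,\ h-K-bl\}\\
&\quad\le(1-\theta)\big[(f-ak-\delta_1)^++(h-bl-\delta_2)^+\big]+\theta\,(f+h-\alpha k-\beta l)^+.\end{aligned}\tag{9}$$

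*Proof.* See Online Supplement EC.2. □

**Theorem 1.** *Suppose that (3) holds, and take $a,b,K$ from an applicable row of Table 1. Then:*

*(i) The root ladder $\mathcal R_0$ is nonempty.*

*(ii) For every $i\ne0$ and every $r\in\mathcal R_{i^-}$, there is $x\in\mathcal R_i$ with $|x^g-r^g|\le KV^g$ for all $g$.*

*Consequently, a $K$-dispatch exists.*

*Proof.* At node $i$, the ladder has the form (4) with

$$p^g_k=\underline r^g_i+akV^g,\qquad q^g_l=\overline r^g_i-blV^g,\qquad E_k=E_i(k),\qquad S_l=S_i(l).$$

For (i), apply Proposition 2 with $\underline x=\underline r_0$ and $\overline x=\overline r_0$. The left-hand sides of (5a) vanish. Condition (5b) follows from (8), because $a>\alpha$ and $b>\beta$.

For (ii), apply Proposition 2 with $\underline x^g=r^g-KV^g$ and $\overline x^g=r^g+KV^g$. Define

$$f^g=(r^g-\underline r^g_i)/V^g,\qquad h^g=(\overline r^g_i-r^g)/V^g.$$

Since $r$ lies within the tightened limits at $i^-$, we have $f^g\ge-\lambda$ and $h^g\ge-\mu$. Moreover, $\mathcal V_k(i)\subseteq\mathcal V_{k+1}(i^-)$. Levels $k+1$ and $l+1$ of the ladder at $i^-$ therefore give

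$$\sum_gV^g(f^g-ak-\delta_1)^+\le E_{i^-}(k+1)\le E_i(k),\tag{10a}$$

$$\sum_gV^g(h^g-bl-\delta_2)^+\le S_{i^-}(l+1)\le S_i(l).\tag{10b}$$

The quantities in (5) are

$$\underline x^g-p^g_k=V^g(f^g-K-ak),\qquad q^g_l-\overline x^g=V^g(h^g-K-bl),$$

$$q^g_l-p^g_k=V^g(f^g+h^g-ak-bl).$$

Thus (5a) follows from (10), since $K\ge\max\{\delta_1,\delta_2\}$. For (5b), apply (9) to $(f^g,h^g)$, multiply by $V^g$, and sum over $g$. By (10) and (8), the resulting right-hand side is at most $E_i(k)+S_i(l)$. This proves (ii).

Choosing points of the ladders from the root downward gives a $K$-dispatch. □

**Remark 1.** Part (ii) holds for every point of the ladder. The operator may therefore clear each period with any objective, subject to (7) and the ramping limits $KV^g$, and will never reach an infeasible period. The ladder also excludes no 1-dispatch, because such a dispatch satisfies $r^g_j-\underline r^g_j\ge(r^g_i-\underline r^g_i-\alpha kV^g)^+$ for $j\in\mathcal V_k(i)$, and likewise for the upper limits.

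**Remark 2.** The theorem can be used without changing the generators. If (2)–(3) hold with rates $V^g/K$, then the tree can be dispatched at the true rates. This sufficient condition accepts every instance that is feasible at rates $V^g/K$.

## 5. Formulations with Commitment Decisions

### 5.1. Energy and Regulation Reserve on a Network

In the model of Huang et al. (2021), binary variables $y^g_i$ and $u^g_i=(y^g_i-y^g_{i^-})^+$ denote online status and start-up. They obey minimum-up and minimum-down constraints, and we set $u^g_0=0$. Generator $g$ has output limits $\underline C^g,\overline C^g$ and a start-up and shut-down limit $\overline V^g$. We assume the usual relation

$$\underline C^g\le\overline V^g\le\min\{\underline C^g+V^g,\ \overline C^g\}.\tag{11}$$

Let $r^g_i$ be the output above the minimum, and let $w^{+g}_i,w^{-g}_i\ge0$ be the regulation reserves. Omitting $g$, the generator constraints at a binary commitment are

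$$\begin{aligned}
&w^-_i\le r_i,\qquad r_i+w^+_i\le(\overline C-\underline C)y_i,\\
&r_i+w^+_i-r_{i^-}\le V,\qquad r_{i^-}-r_i+w^-_i\le V&&\text{if }y_{i^-}=y_i=1,\\
&r_i+w^+_i\le\overline V-\underline C&&\text{if }y_{i^-}=0,\ y_i=1,\\
&r_{i^-}\le\overline V-\underline C&&\text{if }y_{i^-}=1,\ y_i=0.
\end{aligned}\tag{12}$$

The load balance, reserve requirements, and line limits involve only $y$ and the totals of $r$ and $w^\pm$ at each bus.

We represent regulation reserve by extra scenarios. For each $i\ne0$, attach two new leaves $i^\uparrow$ and $i^\downarrow$ to $i^-$. They carry the outputs $r_i+w^+_i$ and $r_i-w^-_i$. Call the enlarged node set $\widehat{\mathcal V}$. All lower limits are zero. At $i^\uparrow$ and $i^\downarrow$, the upper limit is

$$(\overline C-\underline C)y_i-(\overline C-\overline V)u_i.\tag{13a}$$

At an original node $i$, it is the minimum of (13a) and the values

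$$(\overline C-\underline C)y_i-(\overline C-\overline V)(y_i-y_j+u_j)\tag{13b}$$

over the original children $j$ of $i$. By (2), each tightened limit $\overline r^g_i(y,u)$ is a minimum of affine functions of the commitment.

Partition the generators into groups, each located at one bus. For each group $P$, introduce totals $X^P$ and impose

$$0\le X^P_i\le\sum_{g\in P}\overline r^g_i(y,u),\qquad\forall i\in\widehat{\mathcal V},\tag{14a}$$

$$X^P_i-X^P_j\le\sum_{g\in P}\min\{V^g\operatorname{dist}(i,j),\ \overline r^g_i(y,u)\},\qquad\forall i,j\in\widehat{\mathcal V},\tag{14b}$$

$$0\le X^P_{i^\downarrow}\le X^P_i\le X^P_{i^\uparrow}\le\sum_{g\in P}(\overline C^g-\underline C^g)y^g_i,\qquad\forall i\in\mathcal V.\tag{14c}$$

The variables $X^P_{0^\uparrow}$ and $X^P_{0^\downarrow}$ occur only in (14c). The group's reserves are $X^P_{i^\uparrow}-X^P_i$ and $X^P_i-X^P_{i^\downarrow}$. System (14) is a family of linear inequalities, separated in polynomial time by evaluating the minima.

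**Theorem 2.** *Assume (11), and let $(y,u)$ be a binary commitment.*

*(i) The group totals of every solution of (12) satisfy (14).*

*(ii) Every solution of (14) is the vector of group totals of a solution of (12) with $V^g$ replaced by $10V^g$. All other generator limits and all line flows are unchanged.*

*Suppose also that generation costs are affine while online, with slopes and reserve prices common to each group. Let $z(V)$ be the optimal value of the original model, and let $z_{\rm agg}$ be the optimal value with (12) replaced by (14). Then $z(10V)\le z_{\rm agg}\le z(V)$.*

*Proof.* See Online Supplement EC.3. □

### 5.2. Polyhedral Uncertainty on One Bus

Now let the load trajectory range over a nonempty rational polytope $\Xi\subseteq\mathbb R^T$, given by inequalities, on which $\xi_1$ is constant. Generation limits depend only on the period. The histories $(\xi_1,\dots,\xi_t)$ form a possibly infinite tree. A *$K$-policy* is a $K$-dispatch on this tree, so it is an arbitrary nonanticipative rule.

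For $s\le\min\{t,t'\}$, define

$$\Delta(s,t,t')=\max\{\xi_t-\xi'_{t'}:\ \xi,\xi'\in\Xi,\ \xi_\tau=\xi'_\tau\text{ for }\tau\le s\}.$$

Each value is given by a linear program. The tightened limits depend only on the period, and (3c) becomes

$$\Delta(s,t,t')\le\sum_g\min\{(t+t'-2s)V^g,\ \overline r^g_t-\underline r^g_{t'}\},\qquad\forall s\le\min\{t,t'\}.\tag{15}$$

**Theorem 3.** *In this single-bus setting:*

*(i) A polynomial-time test either certifies that no 1-policy exists or certifies that a $K$-policy exists, with $K$ from Table 1. In the second case, the policy is executed by solving $O(T)$ linear programs per period.*

*(ii) Consider day-ahead commitments for model (12) with $w^\pm=0$, under (11). There is a mixed-integer linear formulation with $O(GT^2+T^3)$ variables and constraints that accepts every commitment admitting a policy at rates $V^g$. Every commitment it accepts admits a policy at rates $10V^g$.*

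*Proof.* See Online Supplement EC.4. □

**Example 2.** Affine policies have no such guarantee. Take two generators with range $[0,2]$ and rates 2 and $\varepsilon$. The load starts at 2 and moves linearly to an arbitrary $\eta\in[0,4]$ over $\lceil2/\varepsilon\rceil$ steps. In one last step it changes by at most 1, staying in $[0,4]$.

A 1-policy sets the slow generator to $\min\{2,(\xi_t-1)^+\}$ and holds it fixed in the last step. An affine policy must set it to $\eta/2$ just before the last step, because its values at $\eta=0$ and $\eta=4$ are forced. If $\eta=1$ and the last load is 0, this requires $K\ge1/(2\varepsilon)$.

## 6. Lower Bounds

One might expect the factor to approach 1 as more scenarios are examined together, or as more computation is allowed. The next result rules this out for any fixed number of scenarios and for polynomial time.

**Theorem 4.** *Fix $1\le K<3$. The following hold for one bus, constant generation limits, and a number of generators depending only on $K$.*

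*(i) For every $k$, there is an instance in which every union of $k$ scenarios is servable, but no $K$-dispatch exists.*

*(ii) Unless P = NP, no polynomial-time algorithm distinguishes instances of Section 5.2 that have a 1-policy from those that have no $K$-policy.*

*Proof.* See Online Supplement EC.5. □

For constant limits, examining any fixed number of scenarios therefore improves the worst-case factor of the two-node test by less than a factor of two.

Theorem 2 handles a network by keeping the bus totals as variables. They cannot be replaced by a test on boundedly many scenarios.

**Theorem 5.** *For all $k$ and $K$, there is an instance with constant generation limits, two buses, and one line with the following properties. Any $k$ scenarios can be served jointly at the original rates within the line limit, but no $K$-dispatch of the whole tree respects that limit.*

*Proof.* See Online Supplement EC.6. □

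## 7. Conclusions

For generators that share one load balance, pairs of nodes determine multistage feasibility up to a universal ramping factor, under any commitment. A ladder of upward and downward reserve requirements turns this test into a dispatch rule that never fails. The constants are worst-case bounds, and we have not tested the formulations computationally. The ladder guarantees feasibility and gives no bound on dispatch cost. The best possible factor remains open: it lies in $[3,14]$ in general and in $[3,3+2\sqrt2]$ for constant limits.

# Online Supplement

## EC.1. Proof for Proposition 2

Let $I^g=[\underline x^g,\overline x^g]$ and

$$\Psi^g_{kl}(x)=(x-p^g_k)^++(q^g_l-x)^+=\max\{0,\ q^g_l-p^g_k,\ x-p^g_k,\ q^g_l-x\}.$$

This convex function is minimized on the interval $J^g_{kl}$ whose endpoints are $p^g_k$ and $q^g_l$, in either order. Its minimum over $I^g$ is

- $(q^g_l-p^g_k)^+$ if $I^g$ meets $J^g_{kl}$;
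- $\underline x^g-p^g_k$ if $I^g$ lies to the right of $J^g_{kl}$;
- $q^g_l-\overline x^g$ if $I^g$ lies to the left of $J^g_{kl}$.

Each term of the maximum in (5b) is a lower bound for $\Psi^g_{kl}$ on $I^g$, so that maximum equals $\min_{I^g}\Psi^g_{kl}$. The necessity of (5) follows.

For sufficiency, append a level $n+1$ with

$$p^g_{n+1}=\max\{p^g_n,\overline x^g\},\qquad q^g_{n+1}=\min\{q^g_n,\underline x^g\},\qquad E_{n+1}=S_{n+1}=0.$$

Its two constraints read $0\le0$ on the box. Conditions (5) then say that

$$\sum_g\min_{I^g}\Psi^g_{kl}\le E_k+S_l,\qquad\forall k,l\in\{0,\dots,n+1\}.\tag{EC.1}$$

Suppose that (4) has no solution in the box. By the minimax theorem, there are multipliers $\pi_k,\rho_l\ge0$ such that

$$\Phi(x)=\sum_k\pi_k\Big(\sum_g(x^g-p^g_k)^+-E_k\Big)+\sum_l\rho_l\Big(\sum_g(q^g_l-x^g)^+-S_l\Big)>0$$

throughout the box. Increasing $\pi_{n+1}$ or $\rho_{n+1}$ does not change $\Phi$ there, so we may assume $\sum_k\pi_k=\sum_l\rho_l$.

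The northwest-corner rule for the transportation problem gives weights $\gamma_m>0$ on pairs $(k_m,l_m)$, with marginals $\pi$ and $\rho$, such that both $k_m$ and $l_m$ are nondecreasing in $m$. Thus

$$\Phi(x)=\sum_m\gamma_m\Big(\sum_g\Psi^g_{k_ml_m}(x^g)-E_{k_m}-S_{l_m}\Big).$$

Fix $g$ and write $J_m=J^g_{k_ml_m}$. For $m<m'$,

$$\min J_m\le p^g_{k_m}\le p^g_{k_{m'}}\le\max J_{m'},\qquad
\min J_{m'}\le q^g_{l_{m'}}\le q^g_{l_m}\le\max J_m.$$

The intervals $J_m$ meet pairwise and hence have a common point. The projection $x^g$ of this point onto $I^g$ minimizes all the functions $\Psi^g_{k_ml_m}$ over $I^g$ simultaneously. Choosing $x^g$ in this way for every $g$ gives $\Phi(x)\le0$ by (EC.1), a contradiction. □

## EC.2. Proof for Proposition 4

Let $R$ be the right-hand side of (9). Clearly $R\ge0$. Replacing all positive parts by their arguments gives

$$R\ge f+h-ak-bl-(1-\theta)\delta+\theta(A+B)=f+h-ak-bl.$$

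Next, discard the second positive part and use $h\ge-\mu$ in the third. This gives

$$R\ge f-ak-\big[(1-\theta)\delta_1+\theta(\mu+\beta l-A)\big].$$

The bracket equals

$$\frac{\delta\mu+A(\delta_1-\delta)+B\big(\delta_1+\frac{\delta\beta}{b-\beta}\big)}{\delta+A+B}.$$

This is a weighted average of three numbers, each at most $K$ by (6). Hence $R\ge f-K-ak$. Exchanging the two directions, and using $f\ge-\lambda$ with the other bound in (6), gives $R\ge h-K-bl$. □

## EC.3. Proof for Theorem 2

(i) Given a solution of (12), put $r_{i^\uparrow}=r_i+w^+_i$ and $r_{i^\downarrow}=r_i-w^-_i$. All values on $\widehat{\mathcal V}$ are nonnegative and obey (13). If $y_{i^-}=y_i=1$, then

$$r_{i^-}-V\le r_{i^\downarrow}\le r_i\le r_{i^\uparrow}\le r_{i^-}+V.$$

Otherwise, all four outputs lie in $[0,\overline V-\underline C]\subseteq[0,V]$. Each group therefore has a 1-dispatch on $\widehat{\mathcal V}$ with loads $X^P$. Proposition 1 gives (14a) and (14b). The first line of (12) gives (14c).

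(ii) For each group, (14a) and (14b) are the two-node system with zero lower limits. Condition (3a) holds because the limits (13) are nonnegative. Theorem 1 gives a 10-dispatch on $\widehat{\mathcal V}$ with loads $X^P$. For $i\ne0$, put

$$w^{+g}_i=(r^g_{i^\uparrow}-r^g_i)^+,\qquad w^{-g}_i=(r^g_i-r^g_{i^\downarrow})^+.$$

At the root, put $w^{+g}_0=(\overline C^g-\underline C^g)y^g_0-r^g_0$ and $w^{-g}_0=r^g_0$.

For $i\ne0$, we have $r_i+w^+_i=\max\{r_i,r_{i^\uparrow}\}$ and $r_i-w^-_i=\min\{r_i,r_{i^\downarrow}\}$. Hence the ramping constraints in (12) hold at rate $10V$, and the other constraints follow from the limits (13). The reserve totals are at least those specified by $X^P$, using (14c) at the root. Scaling the reserves down within each group gives equality and preserves (12).

Both constructions preserve the commitment and the bus totals, and thus all system constraints. Under the cost assumption, they also preserve the objective value. □

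## EC.4. Proof for Theorem 3

(i) Every history lies on a complete trajectory, and $\operatorname{dist}(i,j)\ge|t(i)-t(j)|$. Hence (2) becomes

$$\underline r^g_t=\max_s\{\underline c^g_s-V^g|t-s|\},\qquad\overline r^g_t=\min_s\{\overline c^g_s+V^g|t-s|\}.$$

Two histories in periods $t$ and $t'$ that agree through period $s$ are at distance at most $t+t'-2s$. Equality holds when $s$ is the period of their last common ancestor. Thus (15) is equivalent to (3c). Condition (3b) needs only the minimum and maximum of each $\xi_t$. The whole system is therefore checked with $O(T^3)$ linear programs.

The proofs of Proposition 1 and Theorem 1 use finiteness of the tree only to attain extrema. These are attained here by compactness, so both results apply. At a realized history, all values $E_i(k)$ and $S_i(k)$ follow from the conditional minimum and maximum of each future load. One further linear program finds a point of the ladder within the ramping limits.

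(ii) The load above the minimum outputs is $\xi_t-\sum_g\underline C^gy^g_t$. This adds terms linear in $y$ to (3b) and (15). Introduce variables $\hat r^g_t\ge0$ bounded above by (13), with $|\hat r^g_t-\hat r^g_{t-1}|\le V^g$. The largest such vector is $\overline r^g(y,u)$, and increasing it only relaxes (3b) and (15). We may therefore use $\hat r$ in place of $\overline r$.

Represent each minimum in (15) by a variable $m^g_{td}$ with $m^g_{td}\le dV^g$ and $m^g_{td}\le\hat r^g_t$, where $0\le d\le2T-2$. Together with the commitment constraints, this gives the stated size. The two guarantees follow from Proposition 1 and the second row of Table 1, through the correspondence in Section EC.3. □

## EC.5. Proof for Theorem 4

Both parts use one load profile. We build it by laying out a martingale on widely separated time scales, a standard device in harmonic analysis.

**Lemma EC.1.** *Fix $1\le K<3$. There is an integer $N$ with the following property. For every integer $k\ge1$, one can construct, in time polynomial in $k$, generators $g=0,\dots,N$ with rational ranges $[0,C^g]$ and rates $V^g\le C^g$, a horizon $H=O(k^{N+1})$, and rational targets $Z_0,\dots,Z_H\in[0,C]$. Here $C=\sum_gC^g$. With $\Lambda=\sum_gV^g$:*

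*(a) For any set of at most $k$ times, some trajectory within the ranges, starting at their midpoints and obeying rates $V^g$, has total output $Z_t$ at those times.*

*(b) No trajectory within the ranges that obeys rates $KV^g$ has total output within $4\Lambda$ of $Z_t$ at all times.*

*Proof.* **Parameters.** Choose an integer $n\ge2$ and a rational $\varepsilon\in(0,1]$ such that $K(1+\varepsilon)\zeta<1$, where $\zeta=(n+1)/(3n)$. Let $q=(n+1)/(n-1)$, and choose $N$ so large that

$$K(1+\varepsilon)\big[1+N(q-1)\zeta\big]\le N(q-1)-1.\tag{EC.2}$$

Put $V^0=1+\varepsilon$ and $V^g=(1+\varepsilon)(q^g-q^{g-1})$ for $g\ge1$. In this proof, superscripts on $q$ are powers. Define

$$B=4q^N/\varepsilon,\qquad M=\lceil(2kB+8)\Lambda\rceil+1,\qquad Q=(n-1)n(n+1),$$

$$P_g=(MQ)^{N+1-g},\qquad H=P_0,\qquad C^g=2kBP_gV^g.$$

**Two martingales.** Consider a Markov chain with states $(\sigma,j)\in\{\pm1\}\times\{1,\dots,n\}$. Initially, each state with $j<n$ has probability $j/(n(n-1))$. From such a state, the chain moves to $(\sigma,j+1)$ with probability $n/(n+1)$ and to $(-\sigma,n-j)$ otherwise. It stops when $j=n$.

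At step $g$, put $s_g=\sigma q^g$ and $m_g=\sigma j/n$, and freeze both values once the chain has stopped. Both sequences are martingales, because

$$q\,\frac{n-1}{n+1}=1,\qquad\frac{n(j+1)-(n-j)}{n+1}=j.$$

The identity $[n(j-1)+(n-j)]/(n+1)=j/q$ shows that the probability of each state with $j<n$ is divided by $q$ at every step. Thus the chain is still running at step $g$ with probability $q^{-g}$, and

$$1-\mathbb E|m_g|=q^{-g}\sum_{j=1}^{n-1}\frac{2j}{n(n-1)}\Big(1-\frac jn\Big)=q^{-g}\zeta.\tag{EC.3}$$

Always $m_Ns_N\ge0$, and $m_Ns_N=q^g$ if the chain stops at step $g\le N$. Therefore

$$\mathbb E[m_Ns_N]\ge\sum_{g=1}^N(q^{1-g}-q^{-g})q^g=N(q-1).\tag{EC.4}$$

**The targets.** For $t$ uniform on $\{1,\dots,H\}$, the digits $\lfloor Q(t-1)/P_g\rfloor\bmod Q$, for $g=0,\dots,N$, are independent and uniform. All initial and transition probabilities are multiples of $1/Q$. We can therefore use digit 0 to draw the initial state and digit $g$ to draw transition $g$.

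This makes $s_g$ and $m_g$ functions of $t$, constant on consecutive blocks of length $P_g/Q$. Expectations become averages over $t$. Put

$$Z_t=C/2+\sum_{\tau=1}^ts_N(\tau).$$

**Proof of (a).** For $g<N$, the martingale property shows that the partial sums of $s_N-s_g$ vanish at multiples of $P_{g+1}$. Each term has absolute value at most $2q^N$. Over any interval of length $d$, the target thus changes by at most $q^gd+4q^NP_{g+1}$. It also changes by at most $q^Nd$.

Time 0 and the selected times determine at most $k$ intervals. For an interval of length $d$, take the largest $g\le N$ with $d\le BP_g$, which exists because $d\le P_0$. Either $g=N$, or $4q^NP_{g+1}<\varepsilon d$. In both cases, the target changes by at most

$$(1+\varepsilon)q^gd=d\sum_{h\le g}V^h.$$

Split this change among generators $0,\dots,g$ in proportion to their rates, and move them linearly. Each obeys its rate, and generator $h$ moves by at most $BP_hV^h$. Over all intervals it moves by at most $C^h/2$, so it stays within its range. Keep the outputs fixed after the last selected time. This proves (a), and also shows that $Z_t\in[0,C]$.

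**Proof of (b).** Suppose that such a trajectory $x$ exists. Let $e_t=Z_t-\sum_gx^g_t$, and write $\nabla$ for the change from time $t-1$ to time $t$. Put $c_0=0$ and $c_g=\operatorname{sign}m_{g-1}$ for $g\ge1$. Since $s_N=\nabla Z$,

$$\mathbb E[m_Ns_N]=\sum_g\mathbb E[(m_N-c_g)\nabla x^g]+\sum_{g\ge1}\mathbb E[c_g\nabla x^g]+\mathbb E[m_N\nabla e].$$

For $g\ge1$, we have $|m_N-c_g|=1-c_gm_N$. Its mean is $1-\mathbb E|m_{g-1}|=q^{1-g}\zeta$ by (EC.3). The first sum is therefore at most the left-hand side of (EC.2).

The function $c_g$ is constant on blocks of length $MP_g$. Telescoping on each block gives $\mathbb E[c_g\nabla x^g]\le C^g/(MP_g)=2kBV^g/M$. Similarly, $m_N$ is constant on blocks of length $M$, so the last term is at most $8\Lambda/M$. Altogether,

$$\mathbb E[m_Ns_N]\le N(q-1)-1+(2kB+8)\Lambda/M<N(q-1),$$

which contradicts (EC.4). □

Below, $Y$ denotes the total output of the generators in the lemma.

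**Part (i) of Theorem 4.** Add a buffer generator with range $[0,C]$ and rate $C$. Take a path with nodes $0,\dots,H$, each with load $C$. The buffer can balance this load for any $Y\in[0,C]$. Attach two leaves to node $t$, with loads $Z_t$ and $Z_t+C$. If equal scenario lengths are desired, extend the leaves by nodes with load $C$.

Any $k$ scenarios involve leaves at no more than $k$ times. Use the trajectory from (a) on the path and keep its outputs fixed on each side branch. The buffer then balances all nodes of these scenarios.

In a $K$-dispatch of the whole tree, $Y\le Z_t$ at the first leaf of node $t$, and $Y\ge Z_t$ at the second. Hence $|Y-Z_t|\le K\Lambda$ at every path node $t$, which contradicts (b).

**Part (ii) of Theorem 4.** We use the following gap form of the theorem of Håstad (1999) and Zuckerman (2007). For every fixed $\eta\in(0,1/2)$, unless P = NP, no polynomial-time algorithm distinguishes $\nu$-vertex graphs with independence number at most $\nu^\eta$ from those with independence number at least $\nu^{1-\eta}$.

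Take $\eta=1/(N+3)$ and apply the lemma with $k=\lfloor\nu^\eta\rfloor$. For large $\nu$, we have $H+1\le\nu^{1-\eta}$. For each $t=0,\dots,H$ and each vertex $v$, introduce a parameter $\omega_{tv}\in[0,1]$. Require

$$\omega_{tv}+\omega_{t'v'}\le1\qquad\text{if }t\ne t'\text{ and }v,v'\text{ are equal or adjacent.}$$

Divide the rates in the lemma by $2\nu$, keeping the original value of $\Lambda$. Add a buffer with range $[0,3C]$ and rate $3C$. It can balance any load in $[C,3C]$, whatever the value of $Y$.

The load starts at $2C$. The next $(H+1)\nu$ periods announce the parameters through the loads $2C+C\omega_{tv}$. Then come windows $t=0,\dots,H$, each with $2\nu$ periods. For each vertex $v$, window $t$ contains the two loads

$$2C-\omega_{tv}(2C-Z_t-\Lambda),\qquad 2C+\omega_{tv}(C+Z_t-\Lambda).$$

These trajectories form a polytope with a polynomial-size description. Since $\Lambda\le C$, both loads lie in $[C,3C]$ when $\omega_{tv}\le1/2$. If $|Y-Z_t|\le\Lambda$, the buffer can balance both loads for $\omega_{tv}=0$ and $\omega_{tv}=1$, and hence for every value in between.

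Suppose that the independence number is at most $k$. Then at most $k$ windows have a parameter above $1/2$, because such parameters in distinct windows correspond to distinct nonadjacent vertices. Hold the generators at their midpoints during the announcements. Then follow the trajectory from (a) for those windows, reaching its time-$t$ value at the start of window $t$ and interpolating linearly. Hold the outputs fixed in the last window. In each selected window, $|Y-Z_t|\le\Lambda$. This is a 1-policy.

Suppose instead that $v_0,\dots,v_H$ are distinct and independent. Set $\omega_{tv_t}=1$ and all other parameters to zero. Under any $K$-policy, window $t$ has one period with $Y\le Z_t+\Lambda$ and one with $Y\ge Z_t-\Lambda$. At the start of the window, therefore, $|Y-Z_t|\le(1+K)\Lambda\le4\Lambda$. The outputs at these starting times contradict (b). □

## EC.6. Proof for Theorem 5

Let $n=2k+2$, and choose an integer $R>4K(k+1)$. Generators $g=1,\dots,n$ have range $[0,1]$ and rate $R^{-g}$. The odd generators are at bus 1. The even generators are at bus 2, together with a buffer of range $[0,n]$ and rate $n$. Let $\hat x^g=0$ for odd $g$ and $\hat x^g=1$ for even $g$, and put $Z_m=\sum_{g>m}\hat x^g$.

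For each $m=0,\dots,n-1$, attach two paths of length $R^m$ to the root. Their end nodes have total loads $Z_m$ and $Z_m+m+n$. Every other node has total load $n$, which the buffer can always balance. As before, the paths can be extended to a common length.

The line has capacity $k+1$. The load at bus 1 is $k+2$ at the root and zero elsewhere, and the remaining load is at bus 2. The line limit thus requires only that bus 1 produce at least 1 at the root.

Consider any $k$ scenarios. Some odd index $m$ is used by none of them. At the root, use $\hat x$ with coordinates $m$ and $m+1$ exchanged. Bus 1 then produces 1, and the sums $\sum_{g>m'}x^g$ are unchanged for $m'\ne m$. On a selected path with index $m'$, keep the generators $g>m'$ fixed. Move the generators $g\le m'$ to 0 or to 1, according to the end load, which is possible because $R^{-g}R^{m'}\ge1$. This serves the selected scenarios.

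Now consider a $K$-dispatch of the whole tree. The sum $\sum_{g>m}r^g$ is at most $Z_m$ at one end node with index $m$ and at least $Z_m$ at the other. Along either path, it changes by at most

$$KR^m\sum_{g>m}R^{-g}\le2K/R.$$

Hence $|\sum_{g>m}r^g_0-Z_m|\le2K/R$ for all $m=0,\dots,n$, the case $m=n$ being trivial. Taking differences gives $|r^g_0-\hat x^g|\le4K/R$. Bus 1 therefore produces at most $4K(k+1)/R<1$ at the root, which violates the line limit. □
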